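# Exact $L^2$-Optimality of the Equidistant Design in Classes of Entire Functions, for Bin-widths up to $\pi\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function is observed in Gaussian noise at non-random points with mean spacing $h$, and is estimated under integrated squared loss. Its Fourier transform lies in the $L^2$-ellipsoid with weight $\exp(2|\gamma t|^r)$. We assume that $1\le r\le 2$, or that $r>2$ and $h\le\pi\gamma$. In the periodic model we prove that, for every sample size and noise level, the equidistant designs are the only minimizers of the minimax linear risk. On the real line, with energy proportional to the length of a growing window, we prove that the equidistant design minimizes the limiting minimax risk per unit length over all estimators. Both risks are found exactly, including the effect of aliasing. Neither $h$ nor the noise level tends to zero. The proofs rest on a sharp inequality for power sums with a spectral gap, which holds for weights decreasing faster than every exponential.

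**Keywords:** Non-parametric Regression, Minimax Estimation, Optimal Design, Entire Functions, Aliasing, Power Sums.

## 1 Introduction

Most exact results in non-parametric regression are obtained in a limit in which the observations become dense. In that limit a design is seen only through its density, and the arrangement of the individual points no longer matters. An experimenter has to choose the points at a fixed sampling rate, often before the smoothness of the response is known.

We study this choice in the model

$$y_j=f(x_j)+\xi_j, \tag{1}$$

where the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$, and the design $X=(x_j)$ is non-random. The function $f$ belongs to the class $\mathcal A(\gamma,\beta,r)$ of Artiles and Levit (2003). It consists of the continuous real functions whose Fourier transform satisfies

$$\frac{\gamma}{\beta^2}\int e^{2|\gamma t|^r}|\mathcal F[f](t)|^2\,dt\le1 . \tag{2}$$

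These functions are analytic in a strip for $r=1$ and entire for $r>1$. For $r=2$ they form a ball in the reproducing kernel Hilbert space of a Gaussian kernel.

Artiles and Levit take $x_j=jh$ and ask how much of the white noise theory survives discretization. They obtain exact pointwise constants, adaptive and non-adaptive, under conditions which imply $h/\gamma\to0$ and make aliasing negligible. This leaves two questions. What is the best accuracy of discrete observations when aliasing is not neglected? Is the equidistant design the one that attains it?

We answer both for the integrated squared loss, under the condition

$$1\le r\le2\ \text{ and } h \text{ arbitrary},\qquad\text{or}\qquad r>2\ \text{ and }\ h\le\pi\gamma . \tag{3}$$

Theorem 1 concerns periodic functions and linear estimators. It shows that the equidistant design is optimal for every sample size, and is unique up to a shift. Theorem 2 concerns all estimators on the real line. It shows that no design of the same density has a smaller limiting risk per unit length. Both results hold for all $\beta$ and $\sigma$, including arbitrarily small noise, where aliasing dominates the error.

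The optimality results for regression that are closest to ours are asymptotic. The theorem of Pinsker (1980) was carried over to equidistant regression by Nussbaum (1985). Golubev and Nussbaum (1990) and Golubev (1992) showed, for Sobolev classes, that other designs do not improve the leading term. Analytic classes were treated by Golubev, Levit and Tsybakov (1996). DeVore et al. (2025) give rates for Besov classes which are uniform in the noise level.

Among non-asymptotic results, Speckman (1985) found minimax linear estimators for a given design, and Levit (2016, 2018) evaluated the risk of optimal interpolation in Hardy classes. Mohammadi and Marvasti (2014) study optimal sampling of band-limited periodic random signals. Without noise, exact optimality of equidistant nodes is a classical subject of approximation theory; see Zhensykbaev (1981), Chahkiev (1982) and Pinkus (1985). We know of no published exact solution of the design problem with noise for the classes (2).

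Symmetry alone does not settle the problem, since for some ellipsoids the equidistant design is not optimal (Remark 3). We reduce it to an inequality for power sums with arbitrary complex coefficients. For $r\le1$ the weight in that inequality is completely monotone, and a Blaschke product gives a short proof (Remark 1). For $r>1$ no exponential lies below the weight, and this argument gives nothing. We replace it by a rank inequality for the distant aliases and a projection inequality for the nearest one. The outcome is related to the universal optimality of regular polygons in Cohn and Kumar (2007), but the minimax risk is not a sum of pair interactions.

The model is defined in Section 2, and the power sum inequality is proved in Section 3. Section 4 treats the periodic case and Section 5 the real line. We do not solve the design problem for the pointwise loss, or for $r>2$ and $h>\pi\gamma$.

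## 2 The Model

Put

$$W(t)=W_\gamma(t)=e^{2|\gamma t|^r},\qquad P=\frac{\beta^2}{2\pi\gamma}.$$

**Definition 1** *A design of bin-width $h$ is a countable family $X=(x_j)$ of real numbers, repetitions allowed, such that*

$$\limsup_{T\to\infty}T^{-1}\#\{j:|x_j|\le T/2\}\le 1/h .$$

Its minimax risk per unit length is

$$\mathcal R_T(X)=\inf_{\tilde f}\ \sup_{f\in\mathcal A(\gamma,\beta\sqrt T,r)}\ \frac1T\,\mathbf E_f\int_{-T/2}^{T/2}(\tilde f-f)^2\,dx ,$$

where $\tilde f$ is any estimator based on all the observations (1). The constraint reads $(2\pi)^{-1}\int W|\mathcal F[f]|^2\le PT$. Thus $P$ is the weighted energy per unit length, and it is also the risk of the estimator $0$.

In the periodic model there are $n$ design points and $f$ has period $T=nh$. Write $t_k=2\pi k/T$, $e_k(x)=e^{\mathbf it_kx}$ and $W_k=W(t_k)$. For $f=\sum f_ke_k$ let

$$\|f\|^2=\sum_k|f_k|^2,\qquad \|f\|_\gamma^2=\sum_kW_k|f_k|^2,\qquad \|f\|_X^2=\frac1n\sum_{j=1}^n|f(x_j)|^2 .$$

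We write $Af$ for the value of a linear estimator $A$ on the data $(f(x_j))$, and extend $A$ linearly to complex data. Its maximal risk over $\|f\|_\gamma^2\le P$ is

$$\sup_f\mathbf E_f\|A\mathbf y-f\|^2=P\kappa(A)+\frac{\sigma^2}{n}\|A\|_{HS}^2,\qquad \kappa(A)=\sup_{f\ne0}\frac{\|f-Af\|^2}{\|f\|_\gamma^2}. \tag{4}$$

The Hilbert–Schmidt norm refers to the norm $(n^{-1}\sum|y_j|^2)^{1/2}$ on the data. Let $\mathcal R^{\rm lin}(X)$ be the infimum of (4) over $A$. It is attained, by weak compactness and lower semicontinuity.

We now define the constants. For $|\theta|<\pi/h$ the function

$$H(\theta,E)=\sum_{\ell=-\infty}^{\infty}\frac1{E-W(\theta+2\pi\ell/h)}$$

decreases from $+\infty$ to $-\infty$ on the interval $W(\theta)<E<W(2\pi/h-|\theta|)$. Let $E^*(\theta)$ be its zero there, and put $E^*(\pm\pi/h)=W(\pi/h)$. For $\kappa\ge1/E^*(\theta)$ let

$$v(\theta,\kappa)=\sup_{W(\theta)<E<1/\kappa}\frac{1/E-\kappa}{H(\theta,E)}, \tag{5}$$

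with $v=0$ if the range is empty. This function is non-increasing in $\kappa$. With $m$ running over $-n/2<m\le n/2$, define

$$R_n=\inf_{\kappa>\kappa_n}\Big\{P\kappa+\frac{\sigma^2}{n}\sum_m v(t_m,\kappa)\Big\},\qquad \frac1{\kappa_n}=\min_mE^*(t_m), \tag{6}$$

$$R=\inf_{\kappa>\kappa_*}\Big\{P\kappa+\frac{\sigma^2h}{2\pi}\int_{-\pi/h}^{\pi/h}v(\theta,\kappa)\,d\theta\Big\},\qquad \frac1{\kappa_*}=\min_\theta E^*(\theta). \tag{7}$$

If the terms $\ell\neq0$ are deleted from $H$, then (5) becomes Pinsker's expression $(1-\sqrt{\kappa W(\theta)})_+^2$. These terms, and the resulting restriction on $\kappa$, are the exact cost of discrete sampling.

## 3 Auxiliary Results

**Definition 2** *A power sum of order $n$ is a sequence $a_k=\sum_{j=1}^nc_jz_j^k$, $k\in\mathbb Z$, where $c_j\in\mathbb C$ and $|z_j|=1$.*

The first lemma extends the Fejér kernel bounds for power sums (cf. Andersson, 2007) to complex coefficients and asymmetric weights. Its comparison of trace and rank goes back to Welch (1974).

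**Lemma 1** *Let $\psi\ge0$ be even, continuous, integrable, and convex on $[0,\infty)$. Let $K=(n-|\cdot|)_+*\psi$ and $\Theta(s)=K(s)+K(s+p)$, where $p$ is an integer. Then every power sum of order $n$ with $a_0=1$ satisfies*

$$\sum_k\Theta(k)|a_k|^2\ge\sum_\ell\Theta(\ell n).$$

**Proof.** The function $\psi$ is a positive mixture of the triangles $(w-|\cdot|)_+$, so it suffices to treat one triangle. Let $\chi=\mathbb 1_{[0,n)}*\mathbb 1_{[0,w]}$. Then

$$K(s)=\int\chi(x+s)\chi(x)\,dx,\qquad \sum_\ell\chi(x+\ell n)=w,\qquad\sum_\ell\Theta(\ell n)=2nw^2 .$$

Fix $x\in[0,1)$ and put $d_i'=\chi(x+i)$, $d_i''=\chi(x+i+p)$, $d_i=d_i'+d_i''$. On the indices with $d_i>0$ consider the matrix

$$Z_{ij}=\sqrt{d_i/d_j}\,\big(d_j'\,a_{i-j}+d_j''\,\overline{a_{j-i}}\big).$$

Since $|z_\nu|=1$, each column is a combination of the $n$ vectors $(\sqrt{d_i}\,z_\nu^{\,i})_i$. Thus $Z$ has rank at most $n$, and its trace is $\sum d_i=2nw$. By the Cauchy–Schwarz inequality,

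$$4nw^2=\frac{|\operatorname{tr}Z|^2}{n}\le\sum_{i,j}|Z_{ij}|^2\le\sum_k|a_k|^2\sum_j\big(d_{j+k}d_j'+d_{j-k}d_j''\big).$$

The integral of the inner sum over $x\in[0,1)$ equals $2\Theta(k)$. □

The next lemma concerns the nearest alias. It uses the energy delay property of inner functions, and a bound for projections familiar from the theory of fermion systems (Bach et al., 1999).

**Lemma 2** *Let $1\le m<n/2$ and $d=n-2m$. Suppose that a power sum of order $n$ has $a_m=1$ and $a_k=0$ for $-m\le k<m$. Let $M\ge1$ be an integer and $\rho(k)=(1/k-1/M)_+$. Then*

$$\sum_{k\ge1}\rho(k)\big(|a_{m+k}|^2+|a_{-m-k}|^2\big)\ge\rho(d).$$

**Proof.** We may assume $M>d$. Consider

$$g(z)=\sum_{k\ge0}a_{m+k}z^k,\qquad \tilde g(z)=\sum_{k\ge1}\overline{a_{-m-k}}\,z^k ,$$

and denote their coefficients by $g_k$ and $\tilde g_k$. We have $g=Q/\prod_j(1-z_jz)$, where $Q$ is a polynomial with $Q(0)=1$. At infinity this rational function has the expansion $-\sum_{k\ge1}a_{-m-k}z^{-2m-k}$. Hence $\deg Q\le d-1$ and $\overline{g(1/\bar z)}=-z^{2m}\tilde g(z)$. It follows that $\tilde g/g$ is a unimodular constant times $z^d\,\overline{Q(1/\bar z)}/Q(z)$. Factoring $Q$, we obtain finite Blaschke products $B,\tilde B$ with

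$$\tilde B\tilde g=Bg,\qquad \deg B\le d,\qquad B(0)=0 .$$

Let $H^2$ be the Hardy space of the disc. Then $\bar BH^2=H^2\oplus\mathcal K$ with $\dim\mathcal K=\deg B$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$, with entries $\Pi_{iL}$ in the basis $z^{-1},z^{-2},\dots$ of $(H^2)^\perp$. Since $B(0)=0$, we have $\Pi z^{-1}=z^{-1}$.

Put $x_L=z^{-L}\sum_{k<L}g_kz^k$. Multiplication by $\tilde B$ does not increase the $\ell^2$-norm of the first $L$ coefficients of a power series. The corresponding norm for $Bg$ equals $\operatorname{dist}(Bx_L,H^2)=\|(I-\Pi)x_L\|$. Therefore, for $L\ge2$,

$$\sum_{k<L}|\tilde g_k|^2\ge\|(I-\Pi)x_L\|^2\ge1-\Pi_{LL}-2\sum_{2\le i<L}|g_{L-i}|\,|\Pi_{iL}| . \tag{8}$$

Let $p_L=1/(L(L-1))$ for $2\le L\le M$ and $p_L=0$ for $L>M$, so that $\rho(k)=\sum_{L>k}p_L$. Put $\lambda=d^{-2}$ and $\epsilon_L=|p_L-\lambda|$. We have $p_L>\lambda$ exactly when $2\le L\le d$, and $\sum_{L\ge2}\Pi_{LL}\le d-1$. Hence

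$$\begin{aligned}\sum_{L\ge2}p_L(1-\Pi_{LL})-\rho(d)&\ge\sum_{2\le L\le d}\epsilon_L(1-\Pi_{LL})+\sum_{L>d}\epsilon_L\Pi_{LL}\\&\ge\sum_{L\ge2}\epsilon_L\Pi_{LL}(1-\Pi_{LL})=\sum_{2\le i<L}(\epsilon_i+\epsilon_L)|\Pi_{iL}|^2 .\end{aligned}$$

Multiply (8) by $p_L$, sum over $L$, and complete the square in each $|\Pi_{iL}|$. This gives

$$\sum_{k\ge1}\rho(k)|\tilde g_k|^2\ge\rho(d)-\sum_{k\ge1}C_k|g_k|^2,\qquad C_k=\sum_{L=k+2}^M\frac{p_L^2}{\epsilon_L+\epsilon_{L-k}} .$$

It remains to show that $C_k\le\rho(k)$. Write $C_k-\rho(k)=\sum_{L=k+1}^M\eta_L$, where $\eta_{k+1}=-p_{k+1}$, and $\eta_L=p_L^2/(\epsilon_L+\epsilon_{L-k})-p_L$ for $L\ge k+2$. From $\epsilon_L+\epsilon_{L-k}\ge p_{L-k}-p_L$ we get

$$\eta_L\le\frac1{k(2L-k-1)}-\frac2{L(L-1)}, \tag{9}$$

which also holds for $L=k+1$. The right side is non-positive for $L\le2k$, and this settles the case $M\le2k$.

If $M>2k$, we use (9) and $1/x\le\frac12\int_{x-1}^{x+1}du/u$ to obtain

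$$\sum_{L=k+1}^{2k}\eta_L\le\frac1k\Big(\frac12\log3-1\Big).$$

A later term can be positive only if $\epsilon_L+\epsilon_{L-k}<p_L$. This forces $p_{L-k}<2\lambda$ and $p_L>\lambda/2$, and hence $2L-k-2\ge\sqrt2\,d$ and $2L-k\le3d$. By (9), the positive terms sum to at most $(2k)^{-1}\log(3/\sqrt2)$. Thus

$$C_k-\rho(k)\le\frac1k\Big(\frac12\log\frac9{\sqrt2}-1\Big)<0 . \qquad\square$$

The following properties of the weight allow the two lemmas to be combined. We call $\varphi$ *5-monotone* on an interval if $(-1)^j\varphi^{(j)}\ge0$ there for $0\le j\le5$.

**Lemma 3** *Assume (3). Let $0\le\theta<\tau<2\pi/h$, $E=W(\tau)$, and $\varphi=1/(W-E)$ on $(\tau,\infty)$. Then*

(a) *$\varphi''(t)+2\varphi'(t)/(t-\theta)$ is strictly decreasing on $(\tau,\infty)$;*

(b) *$\varphi$ is 5-monotone on $[2\pi/h,\infty)$.*

**Proof.** Put $y=2(\gamma t)^r$.

(a) Let $u=(W-E)/\sqrt{W'}$, so that $\varphi'=-u^{-2}$. Differentiation gives $u''=Vu$, where

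$$V=V_1+V_2,\qquad V_1=\frac{r^2y^2}{4t^2},\qquad V_2=\frac{r^2-1}{4t^2}.$$

Since $r\ge1$,

$$V'\le\frac{2(r-1)}tV_1\le4V_1\sqrt{V_2}\le\frac8{3\sqrt3}V^{3/2}<\sqrt3\,V^{3/2}. \tag{10}$$

Put $s=t-\theta$ and $q=u'/u$. Then $q'=V-q^2$. Also $q>1/s$, because $u$ is convex and $u(\tau)=0$. The function in (a) equals $2u^{-2}(q-1/s)$. Its derivative is $-2u^{-2}\Phi$, where

$$\Phi=(q-1/s)(3q+1/s)-V .$$

We have $\Phi\to+\infty$ as $t\downarrow\tau$. Suppose that $\Phi$ has a first zero. At that point, with $x=sq-1>0$,

$$s^2V=x(3x+4),\qquad s^3(\Phi'+V')=4x(3x^2+5x+1).$$

Now

$$16(3x^2+5x+1)^2-3x(3x+4)^3=63x^4+156x^3+(8x-2)^2+12>0 .$$

Hence $\Phi'+V'>\sqrt3\,V^{3/2}$, and (10) gives $\Phi'>0$. This is impossible at a first zero, so $\Phi>0$ throughout.

(b) Let $r>2$ and $h\le\pi\gamma$. Then $y\ge8$ for $t\ge2\pi/h$. With $\vartheta=-y\,d/dy$,

$$\vartheta^5e^{-y}=\big(y^3(y-5)^2-15y^2+y\big)e^{-y}>0,\qquad y\ge8 .$$

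Integration from infinity shows that $\vartheta^je^{-y}>0$ there for all $j\le5$. Since $(-t)^j(d/dt)^j=\prod_{i=0}^{j-1}(r\vartheta+i)$, the function $1/W$ is 5-monotone. The property is preserved by products and positive sums, so it holds for $\varphi=\sum_{j\ge1}E^{j-1}W^{-j}$.

Let $r\le2$. We first show that $S(x)=1/(e^{x^2}-1)$ is 5-monotone on $(0,\infty)$. It suffices to prove $S^{(5)}\le0$. For $x\ge2.1$ this follows from $S=\sum_{j\ge1}e^{-jx^2}$, because the Hermite polynomial $8x(4x^4-20x^2+15)$ is positive there.

For $x\le2.1$ we use partial fractions. Besides the double pole at $0$, the function $S$ has the simple poles $\sqrt{\pi k}\,(\pm1\pm\mathbf i)$, $k\ge1$, with residues of modulus $(8\pi k)^{-1/2}$. Hence

$$-\frac{S^{(5)}(x)}{5!}\ge\frac6{x^7}-\sqrt2\sum_{k\ge1}(\pi k)^{-7/2}>0.033-0.030>0 .$$

The derivative of $t^{r/2}$ is completely monotone. By the chain rule, $1/(W-1)=S(\sqrt y)$ is therefore 5-monotone. So is $\varphi=\sum_{j\ge1}(E-1)^{j-1}(W-1)^{-j}$. □

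We can now prove the main inequality.

**Lemma 4** *Assume (3). Let $|m|<n/2$, $W_m<E<W_{n-|m|}$ and $J=\{k:W_k\le E\}$. If a power sum of order $n$ vanishes on $J\setminus\{m\}$, then*

$$\sum_{k\notin J}\frac{|a_k|^2}{W_k-E}\ \ge\ G\,|a_m|^2,\qquad G=\sum_{\ell\ne0}\frac1{W_{m+\ell n}-E}. \tag{11}$$

*If $m=0$, $a_0\ne0$ and equality holds, then the $z_j$ are the vertices of a regular $n$-gon.*

**Proof.** By symmetry and homogeneity, take $m\ge0$ and $a_m=1$. Put $d=n-2m$ and

$$\phi(s)=\frac1{W(2\pi(m+s)/T)-E},\qquad s>s_0,$$

where $s_0\in(0,d)$ is the pole. Let $b_k=|a_{m+k}|^2+|a_{-m-k}|^2$, so that $b_k=0$ for $1\le k\le s_0$. We have to prove

$$\sum_{k>s_0}\phi(k)\,b_k\ge\sum_{\ell\ge1}\big(\phi(\ell n)+\phi(\ell n-2m)\big). \tag{12}$$

We shall write $\phi=\Theta+\rho$, and apply Lemma 1 to $\Theta$ and Lemma 2 to $\rho$.

For $s\ge0$ let $c(s)=\sum_{j\ge1}j\,\phi''(s+jn)$. By Lemma 3(b), both $c$ and $c''$ are non-negative and non-increasing. Define

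$$\psi(s)=\sum_{i\ge0}(-1)^ic(|s|+2im)\quad(m\ge1),\qquad \psi(s)=\tfrac12c(|s|)\quad(m=0).$$

Then $\psi$ satisfies the assumptions of Lemma 1, and $\psi(s)+\psi(s+2m)=c(s)$ for $s\ge0$. Let $K$ and $\Theta$ be as in that lemma, with $p=2m$. We have

$$K''(s)=\psi(s-n)-2\psi(s)+\psi(s+n). \tag{13}$$

For $s\ge n$ it follows that $\Theta''(s)=c(s-n)-2c(s)+c(s+n)=\phi''(s)$. Both functions vanish at infinity, so $\Theta=\phi$ on $[n,\infty)$. Moreover $\Theta(-2m-s)=\Theta(s)$. Lemma 1, applied to $(a_{m+k})$, therefore gives (12) with $\Theta$ in place of $\phi$.

Now let $\rho=\phi-\Theta$, and write $\Delta f(s)=f''(s)+2f'(s)/s$. We claim that

$$\Delta\Theta(s)\le\Delta\Theta(n),\qquad0<s<n . \tag{14}$$

The function $\psi(s)+\psi(s+2m)$ is symmetric about $-m$, convex on $[-2m,0]$, and equal to $c$ on $[0,\infty)$. It is thus bounded by $c(0)$. Since $c$ is convex and non-increasing, $c(s+n)-2c(s)$ is non-decreasing. Hence $\Theta''(s)\le\Theta''(n)$.

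In the same way, (13) shows that $K''$ is non-decreasing on $[0,n]$ and non-negative on $[n,\infty)$. Since $K'(0)=K'(\infty)=0$, the ratio $K'(s)/s$ is non-positive and non-decreasing on $(0,\infty)$. Therefore

$$\frac{\Theta'(s)}s=\frac{K'(s)}s+\frac{K'(s+2m)}{s+2m}\Big(1+\frac{2m}s\Big)$$

is non-decreasing, which proves (14).

By (14) and Lemma 3(a),

$$\Delta\Theta(s)\le\Delta\Theta(n)=\Delta\phi(n)<\Delta\phi(s),\qquad s_0<s<n .$$

The second derivative of $\rho$ with respect to $1/s$ equals $s^4\Delta\rho$. Thus $\rho$ is a convex function of $1/s$, which vanishes for $s\ge n$ and is positive for $s_0<s<n$. By linear interpolation, there are $\nu_M\ge0$ such that

$$\rho(k)=\sum_{M\le n}\nu_M\Big(\frac1k-\frac1M\Big)_+\qquad\text{for all integers }k>s_0 .$$

With $\rho$ in place of $\phi$, the right side of (12) is $\rho(d)$. For $m\ge1$ this inequality follows from Lemma 2. For $m=0$ it is trivial, because $\rho(n)=0$. Adding the two inequalities proves (12).

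If $m=0$ and equality holds, the positivity of $\rho$ forces $a_k=0$ for $0<|k|<n$. Write $\prod_j(z-z_j)=\sum_iF_iz^i$. The relations $\sum_iF_ia_{i-k}=0$ give $F_k=0$ for $0<k<n$. So the $z_j$ are the roots of $z^n+F_0$. □

**Remark 1** *For $r\le1$ there is a short proof of (11), valid for every $h$. Let $0<q<1$, and let $\sum B_kz^k$ be the Blaschke product with zeros $\sqrt q\,z_j$. Then $\sum|B_k|^2=1$, $|B_0|^2=q^n$ and $\sum_{k\ge0}B_kq^{k/2}a_{m+k}=0$. The Cauchy–Schwarz inequality gives*

$$\sum_{k\ge1}q^k|a_{m+k}|^2\ge|a_m|^2\sum_{\ell\ge1}q^{\ell n},$$

*and likewise for $a_{m-k}$. For real coefficients, compare Wang (2026, Theorem 16.11). It remains to note that $(W_k-E)^{-1}=\sum_{j\ge1} E^{j-1}W_k^{-j}$, $k\notin J$, is a positive mixture of the sequences $q^{|k|}$. Apart from the uniqueness statement, Theorems 1 and 2 below therefore also hold for $r<1$.*

## 4 Minimax Designs in the Periodic Model

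**Theorem 1** *Let $n\ge1$ and $\gamma,\beta,\sigma,h>0$, and assume (3). Then every design $X$ of $n$ points in the periodic model satisfies*

$$\mathcal R^{\rm lin}(X)\ge R_n .$$

*Equality holds if and only if $X=\{x_0+\ell h:1\le\ell\le n\}$ modulo $T$, for some $x_0$.*

**Proof. Lower bound for the risk.** Fix $X$ and $A$, and let $\kappa=\kappa(A)$. Orthogonalize $e_0,e_1,e_{-1},e_2,\dots$ with respect to $\|\cdot\|_X$, without normalizing. This gives mutually orthogonal polynomials $Q_m$ with $\|Q_m\|_X\le1$. Each $Q_m-e_m$ is a combination of the $e_k$ with $|k|\le|m|$, $k\ne m$. Hence

$$\|A\|_{HS}^2\ge\sum_m\|AQ_m\|^2 . \tag{15}$$

Take $m,E,J,G$ as in Lemma 4, and let $D=E-W_m$, so that $H(t_m,E)=1/D-G$. Regard $a_k=\sum_jc_je_k(x_j)$ as linear functionals of $c\in\mathbb C^n$. By (11) and the Riesz representation theorem, there are numbers $u_k$, $k\notin J$, such that

$$\sum_{k\notin J}(W_k-E)|u_k|^2\le1/G$$

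and $a_m+\sum_{k\notin J}u_ka_k$ vanishes on the common kernel of the $a_k$, $k\in J\setminus\{m\}$. This functional is then a combination of those $a_k$. We can therefore choose the remaining $u_k$ so that $u_m=1$ and $u=\sum u_ke_k$ vanishes on $X$.

For real $\tau$ let $f=Q_m+\tau u$. The frequencies of $Q_m$ lie in $J$, and $E-W_k\ge0$ on $J$. Dropping the terms with $k\in J\setminus\{m\}$, we obtain

$$E\|f\|^2-\|f\|_\gamma^2\ge D(1+\tau)^2-\tau^2/G . \tag{16}$$

On the other hand, $Af=AQ_m$, so $\|f\|\le\|AQ_m\|+\sqrt\kappa\,\|f\|_\gamma$. If $\kappa E<1$, this gives $\|f\|^2\le\|AQ_m\|^2/(1-\kappa E)+\|f\|_\gamma^2/E$, that is,

$$\|AQ_m\|^2\ge(1/E-\kappa)\big(E\|f\|^2-\|f\|_\gamma^2\big). \tag{17}$$

At $E=E^*(t_m)$ we have $DG=1$, and the right side of (16) is unbounded in $\tau$. Hence $\kappa\ge1/E^*(t_m)$. This also holds for $m=n/2$, since a non-zero combination of the $e_k$, $|k|\le n/2$, vanishes on $X$. Thus $\kappa\ge\kappa_n$.

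For $E<1/\kappa$ the maximum over $\tau$ in (16) is $D/(1-DG)=1/H(t_m,E)$. By (17),

$$\|AQ_m\|^2\ge v(t_m,\kappa). \tag{18}$$

Relations (4), (15) and (18), with the monotonicity of $v$, give $\mathcal R^{\rm lin}(X)\ge R_n$.

**Upper bound for the risk.** By shift invariance take $x_\ell=\ell h$, and fix $\kappa>\kappa_n$. We use an estimator

$$A\mathbf y=\sum_m\Big(\frac1n\sum_\ell y_\ell\,\overline{e_m(\ell h)}\Big)\Psi_m ,$$

where $\Psi_m$ has its frequencies in $m+n\mathbb Z$. The bracket has mean $\sum_\ell f_{m+\ell n}$, so the bias can be bounded on each residue class separately. If $\kappa W_m\ge1$, take $\Psi_m=0$. The squared bias on this class is then at most $\kappa\|f\|_\gamma^2$.

Otherwise the supremum in (5) is attained at an interior point $E$. Let $H=H(t_m,E)$ and

$$g=\frac1H\sum_\ell\frac{e_{m+\ell n}}{E-W_{m+\ell n}},\qquad\Psi_m=(1-\kappa E)\,g .$$

We choose the same $E$ for $\pm m$, so that $A$ is real. The coefficients of $g$ sum to $1$. Also $E\|g\|^2-\|g\|_\gamma^2=1/H$ and $\partial_E(1/H)=\|g\|^2$. The first order condition in (5) reads $1/H=E(1-\kappa E)\|g\|^2$. It follows that

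$$\|g\|_\gamma^2=\kappa E^2\|g\|^2,\qquad\|\Psi_m\|^2=v(t_m,\kappa).$$

Write a function with frequencies in $m+n\mathbb Z$ as $f=\zeta g+u$, where the coefficients of $u$ sum to $0$. Then $f-Af=\zeta\kappa Eg+u$. Since $(W_k-E)g_k$ is constant on the class, the cross terms cancel and

$$\kappa\|f\|_\gamma^2-\|f-Af\|^2=\kappa\|u\|_\gamma^2-\|u\|^2 .$$

With $E^*=E^*(t_m)$, the Cauchy–Schwarz inequality and $H(t_m,E^*)=0$ give

$$(E^*-W_m)|u_m|^2\le\sum_{k\ne m}(W_k-E^*)|u_k|^2 .$$

Thus $\|u\|^2\le\|u\|_\gamma^2/E^*\le\kappa\|u\|_\gamma^2$. We have shown that $\kappa(A)\le\kappa$ and $\|A\|_{HS}^2=\sum_m v(t_m,\kappa)$. Hence $\mathcal R^{\rm lin}(X)\le R_n$.

**Uniqueness.** For $1/\kappa=1+\varepsilon$ with small $\varepsilon$, the sum in (6) is $O(\varepsilon^2)$. Hence $R_n<P$. Suppose that $X$ is not equidistant and that some $A$ has risk $R_n$. Then $\kappa=\kappa(A)<1$.

For $m=0$ and $a_0\neq0$, inequality (11) is now strict. The coefficients $c$ range over a finite-dimensional space, so for each $E$ the constant $G$ can be replaced by some $G'>G$.

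If $1/\kappa=E^*(0)$, take $E=1/\kappa$. The corresponding $u$ vanishes on $X$ and satisfies $E\|u\|^2-\|u\|_\gamma^2\ge D-1/G'>0$, contrary to the definition of $\kappa$. If $1/\kappa<E^*(0)$, take the maximizer $E$ in (5). Then (18) is strict for $m=0$, and the risk exceeds $R_n$. Both cases are impossible. □

**Remark 2** *The optimal estimator depends on $(\gamma,\beta,r,\sigma)$, but the optimal design does not. On a functional scale whose classes satisfy (3), nothing is lost by choosing the design before these parameters are known. Condition (3) excludes only very coarse designs. If $h>\pi\gamma$ and $n$ is even, the polynomial used above for $m=n/2$ shows that every design and every estimator have risk greater than $e^{-2}P$, while the estimator $0$ has risk $P$.*

**Remark 3** *Some condition on the weight is necessary. Let $T=2\pi$ and $n=2$, and consider trigonometric polynomials of degree $2$ with $\sum_{k\neq0}|f_k|^2\le P$. The functions $\pm\sqrt{2P}\,(1-\cos2x)$ vanish on $\{0,\pi\}$, so this design has risk at least $3P$. On $\{0,2\pi/3\}$ the sample mean has risk at most $2P+\sigma^2/2$, which is smaller when $\sigma^2<2P$.*

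## 5 Minimax Designs on the Real Line

On the real line the restriction to linear estimators can be removed.

**Theorem 2** *Let $\gamma,\beta,\sigma,h>0$ be fixed, and assume (3). Then every design $X$ of bin-width $h$ satisfies*

$$\liminf_{T\to\infty}\mathcal R_T(X)\ \ge\ \lim_{T\to\infty}\mathcal R_T(h\mathbb Z)\ =\ R,$$

*where $R$ is given by (7).*

### 5.1 Passage to the Periodic Model

**Lemma 5** *The constant $R=R(\gamma,P,h)$ is continuous. If $n\to\infty$ and the parameters of $R_n$ converge to $(\gamma,P,h)$, then $R_n\to R$.*

**Proof.** The function $E^*$ is jointly continuous in $\theta$ and the parameters. This includes the endpoints, since $W(\theta)\le E^*(\theta)\le W(2\pi/h-|\theta|)$. The function $v$ is jointly continuous where $\kappa E^*(\theta)>1$.

In either assertion, then, the lower limits for $\kappa$ converge to $\kappa_*$. The variance terms $V_i(\kappa)$ converge to the variance term $V(\kappa)$ of (7) for each $\kappa>\kappa_*$. So the upper limit of the infima is at most $R$.

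Conversely, let near-minimizers converge along a subsequence to some $\kappa\ge\kappa_*$. By monotonicity, for every $\kappa'>\kappa$ the lower limit along this subsequence is at least $P\kappa+V(\kappa')\ge R-P(\kappa'-\kappa)$. □

Let $I=[-T/2,T/2]$ and $\delta=T^{-1/4}$. Let $T'$ be the least multiple of $h$ not smaller than $T+4\sqrt T$. From now on periodic functions have period $T'$. Fix a Schwartz probability density $\chi$ with spectrum in $[-1,1]$. Let $\omega$ be the convolution of $\delta\chi(\delta\,\cdot)$ with the indicator of $[-T/2-\sqrt T,\,T/2+\sqrt T]$. Then $\omega\ge0$ and

$$\sum_i\omega(x+iT')\le1,\qquad\inf_I\omega\to1,\qquad\omega(x)\le C|x|^{-5}\quad(|x|\ge T'/2). \tag{19}$$

We use three maps:

- $F\mapsto\omega F$, from $L^2(0,T')$ to $L^2(\mathbb R)$;
- its adjoint $f\mapsto\sum_i(\omega f)(\cdot+iT')$;
- $F\mapsto e_kF$, where $|t_k|\le\delta$.

Each is an $L^2$-contraction which moves frequencies by at most $\delta$. Hence the energy of the image at frequencies $|t|>\tau$ is at most the energy of the argument at frequencies $|t|>\tau-\delta$. Integrate this with respect to $dW_{\gamma'}(\tau)$, and add the inequality for the total energies. The $W_{\gamma'}$-weighted energy of the image is then at most the energy of the argument with weight $W_{\gamma'}(|t|+\delta)$. For fixed $\gamma'<\gamma''$, this weight satisfies

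$$W_{\gamma'}(|t|+\delta)\le(1+o(1))\,W_{\gamma''}(t)\qquad\text{uniformly in }t. \tag{20}$$

### 5.2 The Equidistant Design: Upper Bound

Let $f\in\mathcal A(\gamma,\beta\sqrt T,r)$, $\gamma_0<\gamma$ and $n=T'/h$. Put $F=\sum_i(\omega f)(\cdot+iT')$. By (19) and (20), uniformly in $f$,

$$\|F\|_{\gamma_0}^2\le P+o(1),\qquad\int_I(F-f)^2=o(T).$$

The statistics $\sum_i\omega(\ell h+iT')\,y_{\ell+in}$, $1\le\ell\le n$, are independent, with means $F(\ell h)$ and variances at most $\sigma^2$. Apply to them the estimator of Theorem 1, whose upper bound did not use (3). Lemma 5 gives $\limsup\mathcal R_T(h\mathbb Z)\le R(\gamma_0,P,h)$. Letting $\gamma_0\uparrow\gamma$, we get $\limsup\mathcal R_T(h\mathbb Z)\le R$.

### 5.3 Arbitrary Designs: Lower Bound

Suppose that some estimators have maximal risk at most $R'$ along a sequence $T\to\infty$. We construct from them linear periodic estimators, with $o(T)$ additional observations, to which Theorem 1 applies. Fix $\gamma<\gamma_1<\gamma_2$ and $P>P_1>P_2>0$. By projection we may assume that $\int_I\tilde f^2\le PT$.

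*Reduction to the circle.* Consider the periodic model whose design consists of the $x_j$ with $|x_j|\le T'/2$. Adding points if necessary, we may assume that their number $n$ satisfies $T'/h\le n\le(1+o(1))T'/h$.

If $\|F\|_{\gamma_1}^2\le P_1$, then $f=\omega F$ belongs to $\mathcal A(\gamma,\beta\sqrt T,r)$ for large $T$. Multiply the periodic observation at each $x_j$ by $\omega(x_j)$, and add independent Gaussian noise to restore the variance $\sigma^2$. At the points with $|x_j|>T'/2$ use pure noise.

Since $\sup F^2\le P\sum_kW_k^{-1}=O(T)$, it follows from (19) and Definition 1 that $\sum_{|x_j|>T'/2}f(x_j)^2\to0$. The simulated data therefore differ from (1) by $o(1)$ in total variation. The loss is bounded, and $f=(1+o(1))F$ on $I$. We obtain a bounded randomized estimator $\tilde F$ with

$$\sup_{\|F\|_{\gamma_1}^2\le P_1}\mathbf E_F\|\tilde F-\mathbb 1_IF\|^2\le R'+o(1). \tag{21}$$

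*Linearization.* Let $L=\lceil\sqrt T\,\rceil$. Consider the Hilbert space with norm $\|\cdot\|_{\gamma_1}$. Let $\mathcal S$ be the set of covariance operators $\Sigma$ on it with $\operatorname{tr}\Sigma\le P_2$ and operator norm at most $P_2/L$.

Under the prior $\mathcal N(0,\Sigma)$, the variable $\|F\|_{\gamma_1}^2$ has mean at most $P_2$ and variance at most $2P_2^2/L$. The loss of $\tilde F$ has bounded second moment. By (21) and Chebyshev's inequality, the Bayes risk is at most $R'+o(1)$, uniformly on $\mathcal S$. Bayes estimators for these priors are linear. Writing $B_AF=\mathbb 1_IF-AF$, we thus have

$$\sup_{\Sigma\in\mathcal S}\inf_A\Big\{\operatorname{tr}(B_A\Sigma B_A^*)+\frac{\sigma^2}n\|A\|_{HS}^2\Big\}\le R'+o(1).$$

The set $\mathcal S$ is convex and weak-$*$ compact. The expression is convex in $A$. It is affine and weak-$*$ continuous in $\Sigma$, because $B_A$ is compact. Under these conditions the supremum and the infimum can be interchanged (Fan, 1953). So there is an $A$ for which the singular values $s_1\ge s_2\ge\dots$ of $B=B_A$ satisfy

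$$\frac{P_2}L\sum_{i\le L}s_i^2+\frac{\sigma^2}n\|A\|_{HS}^2\le R'+o(1).$$

Put $\kappa=s_L^2$, and let $\zeta_i$ be $s_i$ times the $i$-th left singular vector. Then $\sum_{i\le L}\|\zeta_i\|^2=O(L)$, and for all $g\in L^2$

$$P_2\kappa+\frac{\sigma^2}n\|A\|_{HS}^2\le R'+o(1),\qquad\|B^*g\|^2\le\kappa\|g\|^2+\sum_{i\le L}|\langle g,\zeta_i\rangle|^2 . \tag{22}$$

*Localization of the exceptional directions.* There are $N\asymp T^{3/4}$ integers $k$ with $|t_k|\le\delta$. Averaging over them, define

$$\bar A\mathbf y=\frac1N\sum_ke_{-k}\,A\big((e_k(x_j)y_j)_j\big).$$

This is a real linear estimator with $\|\bar A\|_{HS}\le\|A\|_{HS}$, and $\mathbb 1_IF-\bar AF=N^{-1}\sum_ke_{-k}B(e_kF)$. Put $\nu=N^{-1}\sum_{i\le L}|\zeta_i|^2$. By (20), (22) and Bessel's inequality,

$$|\langle\mathbb 1_IF-\bar AF,g\rangle|^2\le(1+o(1))\,\|F\|_{\gamma_2}^2\,\big(\kappa\|g\|^2+\|\sqrt\nu\,g\|^2\big).$$

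The mean of $\nu$ over a period is $O(T^{-1/4})$. Let $\mathcal E$ be the part of the period where $\nu>T^{-1/8}$ or $x\notin I$. Its measure is $O(T^{7/8})$. Taking $g$ supported outside $\mathcal E$, we get

$$\|\mathbb 1_{\mathcal E^c}(F-\bar AF)\|^2\le(\kappa+o(1))\,\|F\|_{\gamma_2}^2 . \tag{23}$$

*Estimation on $\mathcal E$.* Divide the period into equal cells of length $\varepsilon\sim T^{-1/24}$. Call a cell heavy if $\mathcal E$ occupies more than the fraction $\varepsilon$ of it. There are $O(T^{23/24})$ heavy cells. Add one design point $x_C$ in each heavy cell $C$, and estimate $F$ on $\mathcal E\cap C$ by the observation at $x_C$. On the rest of $\mathcal E$ use the estimate $0$. For heavy and for other cells, respectively,

$$\int_C(F-F(x_C))^2\le\varepsilon^2\int_CF'^2,\qquad\int_{\mathcal E\cap C}F^2\le2\varepsilon\int_C(F^2+\varepsilon^2F'^2).$$

Since $\|F\|^2+\|F'\|^2=O(\|F\|_{\gamma_2}^2)$, the squared bias on $\mathcal E$ is $o(1)\|F\|_{\gamma_2}^2$. The variance there contributes at most $\sigma^2|\mathcal E|/T'=o(1)$.

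Outside $\mathcal E$ we use $\bar A$. By (22) and (23), the resulting linear estimator has maximal risk at most $R'+o(1)$ over $\|F\|_{\gamma_2}^2\le P_2$. The bin-width of its design is at most $h$ and tends to $h$, so (3) holds with $\gamma_2$ in place of $\gamma$. Theorem 1 and Lemma 5 give $R'\ge R(\gamma_2,P_2,h)$. Letting $\gamma_2\downarrow\gamma$ and $P_2\uparrow P$, we obtain $R'\ge R$. Together with Section 5.2, this proves Theorem 2. □
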